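# A short proof of the error estimates for FAST and RBD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tissot and Prieur identified the Fourier Amplitude Sensitivity Test (FAST) and Random Balance Design (RBD) as two instances of one Fourier estimator, and analysed their errors. We give short, self-contained proofs of this identification, of their FAST bound for positive weights, and of their expansion of the RBD bias. The main simplification concerns RBD. For a defect-free orthogonal array with $q$ levels and strength $t<d$, and a function of $d$ variables with Korobov smoothness $\alpha>1$, a single computation gives the bias up to $O(q^{-t-1}+q^{-\alpha/2})$. For arrays of fixed index, this is the original remainder when $\alpha\ge 2t+2$. Counterexamples show that the original statements are false in the cases left out: $2t+1<\alpha<2t+2$ for RBD and, in general, vanishing weights for FAST.

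**Keywords:** global sensitivity analysis, random balance design, orthogonal arrays, lattice rules, aliasing

## 1 Introduction

FAST [4] and RBD [10] estimate the Sobol' indices [9] of a function by adding up squared empirical Fourier coefficients. Tissot and Prieur [11] showed that both methods apply the same estimator, on a finite subgroup of the torus for FAST and on a randomized orthogonal array for RBD (their Proposition 2 and Lemma 1). They then bounded the error of FAST (their Proposition 4) and expanded the bias of RBD (their Propositions 5 and 6). This note gives simpler proofs of these results.

The bias expansion has by far the longest proof. In [11] it starts from Owen's variance formula [6], which involves the number of pairs of rows that match in exactly $r$ columns. The formula is split into three terms. These are handled by pair counting, by integration and truncation estimates for each ANOVA component, and by a reindexing of frequencies combined with Möbius inversion, once for the variance and once for the Fourier coefficients. The variance of a randomized array was recently revisited by He [5], again through counts of pairs of rows. That work concerns the integration of functions with bounded fourth derivatives on jittered designs.

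Our proof does not use Owen's formula. We keep the frequency $\mathbf k$ in the computation and show that the mean squared coefficient at $\mathbf k$ is a weighted sum of the squared grid coefficients. The weight is $1$ at $\mathbf k$, $0$ at Hamming distance $1,\dots,t$ from $\mathbf k$, and nearly $1/n$ further away, where $n$ is the number of rows. One $\ell^2$ estimate then replaces all grid coefficients by the true ones at once. The variance follows from the case $\mathbf k=\mathbf 0$, and no assumption on $f^2$ is needed.

The ingredients have known origins. The weights are, up to the factor $n$, the first-digit case of Owen's gain coefficients for scrambled nets, and writing them as a product and expanding it is his idea [7] (see also [8, Eq. (6)]). Decorrelating frequencies by a random shift is standard for lattice rules. So are the truncation and Cauchy–Schwarz estimates that we use (see e.g. [2, 3]). We prove each of these facts below, and our contribution is the short route they give to the results of [11].

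Two statements of [11] cannot be proved as printed. The RBD remainder $O(n^{-1-1/t})$ is claimed there for $\alpha>2t+1$, but it holds if and only if $\alpha\ge2t+2$. The FAST bound on partial variances is claimed for non-negative weights, but it can fail when a weight is zero. We prove the corrected statements and give counterexamples to the printed ones.

Section 2 fixes the notation. Section 3 identifies the two methods, and Section 4 states the error estimates. Section 5 contains the counterexamples and Section 6 concludes. The proofs are collected in Appendix A.

## 2 Background

### 2.1 Notation

Write $e(y)=\exp(2\mathrm i\pi y)$. For $\mathbf m,\mathbf k\in\mathbb Z^d$, let
$$\Delta(\mathbf m,\mathbf k)=\{i : m_i\ne k_i\},$$
so that $|\Delta(\mathbf m,\mathbf k)|$ is the Hamming distance. For $\mathfrak u\subseteq\{1,\dots,d\}$ and an integer $q\ge2$, put
$$\mathbb Z_{\mathfrak u}^*=\{\mathbf k:\Delta(\mathbf k,\mathbf 0)=\mathfrak u\},\qquad Q=\mathbb Z^d\cap\left(-\tfrac q2,\tfrac q2\right]^d,\qquad \mathbb Z^*_{\mathfrak u}(q)=\mathbb Z^*_{\mathfrak u}\cap Q .$$

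### 2.2 Sensitivity indices

Let $f\in L^2([0,1]^d)$ be real-valued, with Fourier coefficients $c_{\mathbf k}=\int f(\mathbf x)e(-\mathbf k\cdot\mathbf x)\,d\mathbf x$. Its Hoeffding decomposition is the unique expansion $f=\sum_{\mathfrak u}f_{\mathfrak u}$ in which $f_{\mathfrak u}$ depends only on the variables in $\mathfrak u$ and integrates to zero in each of them. Grouping the Fourier series by supports gives this expansion. Hence, for $\mathfrak u\neq\emptyset$,
$$\mathrm V_{\mathfrak u}(f)=\int f_{\mathfrak u}^2=\sum_{\mathbf k\in\mathbb Z^*_{\mathfrak u}}|c_{\mathbf k}|^2,\qquad \mathrm V(f)=\sum_{\mathbf k\ne\mathbf 0}|c_{\mathbf k}|^2 .$$
When $\mathrm V(f)\ne0$, the sensitivity index of $\mathfrak u$ is $\mathrm V_{\mathfrak u}(f)/\mathrm V(f)$.

### 2.3 Estimation

A design $D$ is a list of $n$ points, with repetitions allowed. For a finite set $K\subseteq\mathbb Z^*_{\mathfrak u}$, define
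$$\widehat c_{\mathbf k}(f,D)=\frac1n\sum_{\mathbf x\in D}f(\mathbf x)e(-\mathbf k\cdot\mathbf x),\qquad \widehat{\mathrm V}_{\mathfrak u}(f,K,D)=\sum_{\mathbf k\in K}|\widehat c_{\mathbf k}(f,D)|^2,$$
$$\widehat{\mathrm V}(f,D)=\widehat c_{\mathbf 0}(f^2,D)-\widehat c_{\mathbf 0}(f,D)^2 .$$
The index is estimated by $\widehat{\mathrm S}_{\mathfrak u}=\widehat{\mathrm V}_{\mathfrak u}/\widehat{\mathrm V}$, provided the denominator is nonzero.

### 2.4 Korobov spaces

Let $\alpha>1$, and take weights $\gamma_{\mathfrak u}\ge0$ with $\gamma_\emptyset=1$. As in [11], set
$$r(\mathbf k)=\gamma_{\Delta(\mathbf k,\mathbf 0)}^{-1}\prod_{i=1}^d\max(1,|k_i|)^{\alpha},\qquad \|f\|^2=\sum_{\mathbf k}r(\mathbf k)|c_{\mathbf k}|^2 .$$
A zero weight forces the corresponding coefficients to vanish. The space $\mathcal H_{\alpha,\boldsymbol\gamma}$ consists of the continuous periodic functions of finite norm. Their Fourier series converge absolutely, by the Cauchy–Schwarz inequality. We write $\mathcal H_\alpha$ when all weights equal $1$.

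## 3 FAST and RBD as one estimator

### 3.1 Review of the methods

Let $s(\theta)=\frac12+\frac1\pi\arcsin(\sin\theta)$. For a sequence $y_0,\dots,y_{n-1}$, write $\widehat y_k=\frac1n\sum_j y_j\,e(-jk/n)$.

FAST takes positive integers $\omega_i$ and phases $\varphi_i$, and computes
$$y_j=f\Big(\big(s(2\pi\omega_ij/n+\varphi_i)\big)_{i\le d}\Big),\qquad \widehat{\mathrm S}^{\rm FAST}_{\mathfrak u}=\frac{\sum_{\mathbf k\in K}|\widehat y_{\mathbf k\cdot\boldsymbol\omega}|^2}{\sum_{k=1}^{n-1}|\widehat y_k|^2}.$$

RBD takes one positive integer $\omega$ and permutations $\sigma_i$ of $\{0,\dots,n-1\}$. For $K\subseteq\mathbb Z^*_{\{i\}}$, it computes
$$z_j=f\Big(\big(s(2\pi\omega\sigma_l(j)/n)\big)_{l\le d}\Big),\qquad z^{(i)}_j=z_{\sigma_i^{-1}(j)},\qquad \widehat{\mathrm S}^{\rm RBD}_{i}=\frac{\sum_{\mathbf k\in K}|\widehat z^{(i)}_{k_i\omega}|^2}{\sum_{k=1}^{n-1}|\widehat z_k|^2}.$$

### 3.2 The common form

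For a positive integer $p$ and $\boldsymbol\varphi\in\mathbb R^d$, put
$$\psi_{p,\varphi}(x)=2\operatorname{dist}\Big(p\big(x+\tfrac14+\tfrac{\varphi}{2\pi}\big),\mathbb Z\Big),\qquad f_{p,\boldsymbol\varphi}(\mathbf x)=f\big(\psi_{p,\varphi_1}(x_1),\dots,\psi_{p,\varphi_d}(x_d)\big).$$
The function $f_{p,\boldsymbol\varphi}$ is denoted $(\mathcal T_{\boldsymbol\varphi}\circ\mathcal R_p)f$ in [11]. Let $G(\boldsymbol\omega)$ be the design with points $j\boldsymbol\omega/n \bmod 1$, and $A(\boldsymbol\sigma)$ the design with points $(\sigma_1(j),\dots,\sigma_d(j))/n$, for $0\le j<n$. The first lists every element of a cyclic subgroup of the torus equally often.

**Proposition 1.** *Let $f$ be square-integrable, and let every coordinate of $\tilde{\boldsymbol\omega}$ equal $(1-\omega)\pi/(2\omega)$. Whenever the ratios are defined,*
$$\widehat{\mathrm S}^{\rm FAST}_{\mathfrak u}=\widehat{\mathrm S}_{\mathfrak u}\big(f_{1,\boldsymbol\varphi},K,G(\boldsymbol\omega)\big),\qquad \widehat{\mathrm S}^{\rm RBD}_{i}=\widehat{\mathrm S}_{\{i\}}\big(f_{\omega,\tilde{\boldsymbol\omega}},\omega K,A(\boldsymbol\sigma)\big).$$
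*Moreover, $\mathrm V_{\mathfrak u}(f_{p,\boldsymbol\varphi})=\mathrm V_{\mathfrak u}(f)$ for all $p$, $\boldsymbol\varphi$ and $\mathfrak u\neq\emptyset$.*

*Proof.* See Appendix A.1. The original argument was already short, and we only remove its case distinctions. □

## 4 Error analysis

From now on, as in [11], $f$ denotes the function evaluated on the design, after any change of variables.

### 4.1 Error of FAST

For $\beta\ge1$, let $K=\{\mathbf k\in\mathbb Z^*_{\mathfrak u}:\prod_{i\in\mathfrak u}|k_i|\le\beta\}$.

**Proposition 2.** *Let $\alpha>1$ and $f\in\mathcal H_{\alpha,\boldsymbol\gamma}$. Let $G$ be a finite subgroup of the torus whose cubature error is at most $B>0$ on the unit ball of $\mathcal H_{\alpha,\boldsymbol\gamma}$.*

*i) If $f^2\in\mathcal H_{\alpha',\boldsymbol\gamma'}$, with norm $\|\cdot\|'$ and cubature bound $B'$, then*
$$|\widehat{\mathrm V}(f,G)-\mathrm V(f)|\le B(2+B)\|f\|^2+B'\|f^2\|'.$$

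*ii) If all weights are positive and $\Gamma=\max_{\mathfrak v,\mathfrak w}\gamma_{\mathfrak v}/\gamma_{\mathfrak w}$, then for every $\mathfrak u\ne\emptyset$,*
$$|\widehat{\mathrm V}_{\mathfrak u}(f,K,G)-\mathrm V_{\mathfrak u}(f)|\le\|f\|^2\big(\gamma_{\mathfrak u}\beta^{-\alpha}+B^2S_1+BS_2\big),$$
*where*
$$S_1=\Gamma\sum_{\mathbf k\in K}\prod_{i\in\mathfrak u}(1+|k_i|)^\alpha,\qquad S_2=\Gamma\gamma_{\mathfrak u}^{1/2}2^{\alpha|\mathfrak u|/2}|K|.$$

*Proof.* See Appendix A.2. □

The constants $S_1$ and $S_2$ are those of [11, Proposition 4]. The truncation term given there, for $|\mathfrak u|\le2$, is at least $2\zeta(\alpha)\beta^{1-\alpha}\max_{\mathfrak v}\gamma_{\mathfrak v}$, which exceeds ours.

### 4.2 Bias of RBD

#### 4.2.1 Preliminaries

Let $A$ be an orthogonal array with $d$ columns, levels $\{0,\frac1q,\dots,\frac{q-1}q\}$, strength $t\geq1$ and index $\lambda$. This means that it has $n=\lambda q^t$ rows, and that any $t$ columns show each $t$-tuple of levels $\lambda$ times. It is *defect-free* if no two distinct rows agree in $t+1$ columns.

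The design $A(\boldsymbol\pi)$ is obtained by applying independent uniform permutations $\pi_1,\dots,\pi_d$ to the levels of the $d$ columns. The design $A(\boldsymbol\sigma)$ of Section 3, with uniform $\sigma_i$, is the case $t=\lambda=1$.

#### 4.2.2 The expansion

**Proposition 3.** *Let $A$ be defect-free, with $q\ge2$ and $1\le t<d$. Let $f\in\mathcal H_\alpha$ with $\alpha>1$, and put*
$$\varepsilon=\|f\|^2\big(q^{-t-1}+q^{-\alpha/2}\big).$$
*Then, for every $\mathbf k\in Q$,*
$$\mathbb E\,|\widehat c_{\mathbf k}(f,A(\boldsymbol\pi))|^2=|c_{\mathbf k}|^2+\frac1n\sum_{|\Delta(\mathbf m,\mathbf k)|>t}|c_{\mathbf m}|^2+O(\varepsilon),\tag{1}$$
*and*
$$\mathbb E\,\widehat{\mathrm V}(f,A(\boldsymbol\pi))=\mathrm V(f)-\frac1n\sum_{|\mathfrak u|>t}\mathrm V_{\mathfrak u}(f)+O(\varepsilon).\tag{2}$$
*The implied constants depend only on $d$ and $\alpha$.*

*Proof.* See Appendix A.3. □

Any fixed $\mathbf k$ lies in $Q$ once $q$ is large. To write (1) as in [11], let $\mathbf k\in\mathbb Z^*_{\mathfrak u}(q)$, and let $\mathbf k_{\mathfrak v}$ be $\mathbf k$ with its coordinates in $\mathfrak v$ set to zero. Define
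$$R_1=\sum_{\substack{1\le|\mathfrak v|\le t\\ \mathfrak v\cap\mathfrak u=\emptyset}}\ \sum_{\mathbf h\in\mathbb Z^*_{\mathfrak v}(q)}|c_{\mathbf k+\mathbf h}|^2,$$
$$R_2=\sum_{\substack{1\le|\mathfrak v|\le t\\ \mathfrak v\cap\mathfrak u\ne\emptyset}}\ \sum_{\mathfrak v'\subseteq\mathfrak v}(-1)^{|\mathfrak v|-|\mathfrak v'|}\sum_{\mathfrak v''\subseteq\mathfrak v'}\ \sum_{\mathbf h\in\mathbb Z^*_{\mathfrak v''}(q)}|c_{\mathbf k_{\mathfrak v'}+\mathbf h}|^2 .$$

**Corollary 1.** *Under the assumptions of Proposition 3, for $\mathbf k\in\mathbb Z^*_{\mathfrak u}(q)$,*
$$\mathbb E\,|\widehat c_{\mathbf k}(f,A(\boldsymbol\pi))|^2=\frac{n-1}n|c_{\mathbf k}|^2+\frac1n\big(\mathrm V(f)+c_{\mathbf 0}^2-R_1-R_2\big)+O(\varepsilon).\tag{3}$$
*For fixed $f$ and $\lambda$, the remainders in (1)–(3) are $o(1/n)$ if $\alpha>2t$, and $O(n^{-1-1/t})$ if $\alpha\ge2t+2$.*

*Proof.* See Appendix A.4. □

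Equations (2) and (3) are the expansions in Propositions 5 and 6 of [11], where $\lambda$ is implicitly fixed. In particular, their terms of order $1/n$ are correct throughout the range $\alpha>2t+1$ considered there.

## 5 Analytical illustrations

**Example 1 (the threshold $2t+2$ is exact).** Let $1\le t<d$ and $1<\alpha<2t+2$. Choose $\nu$ with $\alpha/2<\nu<t+1$, and set
$$f(\mathbf x)=2\cos(2\pi x_1)+2\sum_{j\ge1}2^{-j\nu}\cos\big(2\pi(2^j+1)x_1\big).$$
We index its Fourier coefficients by their first coordinate. They are non-negative, and they vanish at even frequencies.

Since $2\nu>\alpha$, we have $f\in\mathcal H_\alpha$. Also $f^2\in\mathcal H_\alpha$. Indeed, $\rho(m)=\max(1,|m|)^{\alpha/2}$ satisfies $\rho(m)\le2^{\alpha/2}(\rho(l)+\rho(m-l))$. Hence $\rho\,(c*c)\le2^{1+\alpha/2}(\rho c)*c$, which belongs to $\ell^2*\ell^1\subseteq\ell^2$.

Let $q\ge\max(d,4)$ be a power of two. Following Bush [1], take as rows of $A$ the values of the polynomials of degree less than $t$ over $\mathbb F_q$ at $d$ distinct points. By polynomial interpolation, $A$ has strength $t$ and index $1$, and is defect-free.

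The first column of $A(\boldsymbol\pi)$ takes each level equally often. So, for every $\boldsymbol\pi$, the empirical coefficient at $(m,0,\dots,0)$ is $a_m=\sum_l c_{m+ql}$. We have $a_0=0$ and $a_1\ge c_1+c_{q+1}=1+q^{-\nu}$. Therefore
$$|\widehat c_{(1,0,\dots,0)}(f,A(\boldsymbol\pi))|^2\ge1+2q^{-\nu},\qquad \widehat{\mathrm V}(f,A(\boldsymbol\pi))=\sum_{m\bmod q}a_m^2\ge\mathrm V(f)+2q^{-\nu}.$$

The main terms in (1) and (2) are $1$ and $\mathrm V(f)$. The main term in (3) is $1+O(q^{-t-\alpha})$, by Appendix A.4. As $\nu<t+1$, none of the three remainders is $O(q^{-t-1})=O(n^{-1-1/t})$. Thus Propositions 5 and 6 of [11] fail for every $\alpha\in(2t+1,2t+2)$.

**Example 2 (a zero weight).** Take $d=2$, $\gamma_{\{1\}}=\gamma_{\{2\}}=1$ and $\gamma_{\{1,2\}}=0$. Let $G=\{(j/n,j/n):0\le j<n\}$ with $n\ge3$. The space consists of additive functions, on which $G$ acts as the rectangle rule in each variable. By the Cauchy–Schwarz inequality we may take $B=2\zeta(\alpha)^{1/2}n^{-\alpha/2}$.

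For $f(\mathbf x)=\cos(2\pi x_2)$ we have $\mathrm V_{\{1\}}(f)=0$. On the other hand $\widehat c_{(\pm1,0)}(f,G)=\frac12$, so the error of $\widehat{\mathrm V}_{\{1\}}$ is at least $\frac12$.

The bound in [11, Proposition 4 ii)] defines $\Gamma$ using nonzero denominators only. As $n\to\infty$, it tends to $\zeta(\alpha)\beta^{1-\alpha}$, which is less than $\frac12$ for large $\beta$. Positivity therefore cannot simply be dropped from Proposition 2 ii).

## 6 Conclusions

For a defect-free array of strength $t<d$ and $f\in\mathcal H_\alpha$, the leading bias of a squared RBD coefficient is $1/n$ times the Fourier mass at Hamming distance greater than $t$ from its frequency. The proof uses the array only through the probability that two random rows agree on given columns. It uses smoothness only through one aliasing estimate, and this is the source of the exact threshold $\alpha=2t+2$. For FAST with positive weights, the bound follows from one inequality per coefficient and a direct tail estimate.

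## A Proofs of the propositions

### A.1 Proof of Proposition 1

Since $2\operatorname{dist}(y,\mathbb Z)=\frac1\pi\arccos(\cos2\pi y)$ and $s(\theta)=\frac1\pi\arccos\cos(\theta+\frac\pi2)$, we have
$$\psi_{p,\varphi}(x)=s\big(2\pi px+p\varphi+(p-1)\tfrac\pi2\big).$$
So $y_j$ is the value of $f_{1,\boldsymbol\varphi}$ at the $j$-th point of $G(\boldsymbol\omega)$, and $z_j$ is the value of $f_{\omega,\tilde{\boldsymbol\omega}}$ at the $j$-th point of $A(\boldsymbol\sigma)$. The numerators then agree term by term, after substituting $\sigma_i(j)$ for $j$ in the case of RBD. The denominators agree by Parseval's identity on $\mathbb Z/n\mathbb Z$.

Each $\psi_{p,\varphi}$ preserves Lebesgue measure on $[0,1]$. Composing $f_{\mathfrak u}$ with these maps therefore preserves its $L^2$ norm and its zero integral in each variable of $\mathfrak u$. By uniqueness, the composed functions form the Hoeffding decomposition of $f_{p,\boldsymbol\varphi}$. □

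### A.2 Proof of Proposition 2

Put $\delta_{\mathbf k}=|\widehat c_{\mathbf k}(f,G)-c_{\mathbf k}|$. Then
$$\big||\widehat c_{\mathbf k}(f,G)|^2-|c_{\mathbf k}|^2\big|\le\delta_{\mathbf k}^2+2|c_{\mathbf k}|\delta_{\mathbf k}.$$
Item i) follows from this with $\delta_{\mathbf 0}\le B\|f\|$ and $|c_{\mathbf 0}|\le\|f\|$, together with the cubature bound for $f^2$.

For ii), let $\mathbf k\in K$ and $P_{\mathbf k}=\Gamma\prod_{i\in\mathfrak u}(1+|k_i|)^\alpha$. The triangle inequality gives $\max(1,|h|)\le(1+|k|)\max(1,|h+k|)$, so $r(\mathbf h)\le P_{\mathbf k}\,r(\mathbf h+\mathbf k)$ for all $\mathbf h$.

The cubature bound also holds for complex functions, because $\|g\|^2=\|\operatorname{Re}g\|^2+\|\operatorname{Im}g\|^2$. Applied to $g(\mathbf x)=f(\mathbf x)e(-\mathbf k\cdot\mathbf x)-c_{\mathbf k}$, it gives
$$\frac{\delta_{\mathbf k}^2}{B^2P_{\mathbf k}}+r(\mathbf k)|c_{\mathbf k}|^2\le\|f\|^2 .$$
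Hence $\delta_{\mathbf k}^2\le B^2P_{\mathbf k}\|f\|^2$ and, by $2xy\le x^2+y^2$,
$$2|c_{\mathbf k}|\delta_{\mathbf k}\le B\big(P_{\mathbf k}/r(\mathbf k)\big)^{1/2}\|f\|^2\le B\big(\Gamma\gamma_{\mathfrak u}2^{\alpha|\mathfrak u|}\big)^{1/2}\|f\|^2 .$$
Summing over $K$ and using $\Gamma\ge1$ gives the terms in $S_1$ and $S_2$. Finally, $r(\mathbf k)>\beta^\alpha/\gamma_{\mathfrak u}$ on $\mathbb Z^*_{\mathfrak u}\setminus K$, so the omitted coefficients contribute at most $\gamma_{\mathfrak u}\beta^{-\alpha}\|f\|^2$. □

### A.3 Proof of Proposition 3

Set $a_{\mathbf m}=\sum_{\mathbf l\in\mathbb Z^d}c_{\mathbf m+q\mathbf l}$ for $\mathbf m\in Q$, and $a_{\mathbf m}=0$ otherwise. On the grid $\{0,\frac1q,\dots,\frac{q-1}q\}^d$ we have $f(\mathbf x)=\sum_{\mathbf m\in Q}a_{\mathbf m}e(\mathbf m\cdot\mathbf x)$.

**First part (the second moment).** Choose row numbers $I,J$ uniformly, independently of each other and of $\boldsymbol\pi$. Let $\mathbf X,\mathbf X'$ be the corresponding rows of $A(\boldsymbol\pi)$. Then
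$$\mathbb E\,|\widehat c_{\mathbf k}(f,A(\boldsymbol\pi))|^2=\sum_{\mathbf m,\mathbf m'\in Q}a_{\mathbf m}\overline{a_{\mathbf m'}}\;\mathbb E\,e\big((\mathbf m-\mathbf k)\cdot\mathbf X-(\mathbf m'-\mathbf k)\cdot\mathbf X'\big).$$
Given $I$ and $J$, the last expectation is a product over the columns. Adding $1/q$ modulo $1$ to $\pi_i$ preserves its law and multiplies the $i$-th factor by $e((m_i-m_i')/q)$. So only the terms with $\mathbf m=\mathbf m'$ remain.

In such a term, the $i$-th factor is $1$ if $m_i=k_i$ or $A_{Ii}=A_{Ji}$. Otherwise $X_i-X_i'$ is uniform modulo $1$ on the nonzero levels and $q\nmid m_i-k_i$, so the factor is $-1/(q-1)$. Thus
$$\mathbb E\,|\widehat c_{\mathbf k}(f,A(\boldsymbol\pi))|^2=\sum_{\mathbf m}w\big(\Delta(\mathbf m,\mathbf k)\big)|a_{\mathbf m}|^2,\qquad w(\mathfrak v)=\mathbb E\prod_{i\in\mathfrak v}\frac{q\mathbf 1_{A_{Ii}=A_{Ji}}-1}{q-1}.\tag{A.1}$$

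**Second part (the weights).** Rows $I$ and $J$ agree on a set $\mathfrak w$ of columns with probability $q^{-|\mathfrak w|}$ if $|\mathfrak w|\le t$, by the strength. If $|\mathfrak w|>t$ they agree only when $I=J$, which has probability $1/n$. Since $q^t\le n$, expanding the product gives
$$w(\mathfrak v)=(q-1)^{-|\mathfrak v|}\sum_{\mathfrak w\subseteq\mathfrak v}(-1)^{|\mathfrak v|-|\mathfrak w|}\cdot\begin{cases}1,&|\mathfrak w|\le t,\\ q^{|\mathfrak w|}/n,&|\mathfrak w|>t.\end{cases}$$
So $w(\emptyset)=1$, and $w(\mathfrak v)=0$ for $1\le|\mathfrak v|\le t$. For $|\mathfrak v|>t$, replace each entry $1$ by $q^{|\mathfrak w|}/n\in(0,1]$. Each summand changes by at most $1$, and the sum becomes $(q-1)^{|\mathfrak v|}/n$. Hence
$$\Big|w(\mathfrak v)-\frac1n\Big|\le\Big(\frac2{q-1}\Big)^{|\mathfrak v|}\le4^dq^{-t-1}\qquad(|\mathfrak v|>t).\tag{A.2}$$

**Third part (aliasing).** Let $\kappa=\sum_{\mathbf l}1/r(\mathbf l)=(1+2\zeta(\alpha))^d$. For $\mathbf m\in Q$ and $\mathbf l\ne\mathbf 0$ we have $|m_i+ql_i|\ge q|l_i|/2$, so $r(\mathbf m+q\mathbf l)\ge(q/2)^\alpha r(\mathbf l)$. By the Cauchy–Schwarz inequality,
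$$|a_{\mathbf m}-c_{\mathbf m}|^2\le\kappa(2/q)^\alpha\sum_{\mathbf l\ne\mathbf 0}r(\mathbf m+q\mathbf l)|c_{\mathbf m+q\mathbf l}|^2\qquad(\mathbf m\in Q).$$
Also $r\ge(q/2)^\alpha$ outside $Q$, so
$$\sum_{\mathbf m\notin Q}|c_{\mathbf m}|^2\le(2/q)^\alpha\|f\|^2.\tag{A.3}$$
Adding these bounds gives $\|a-c\|_{\ell^2}^2\le(\kappa+1)(2/q)^\alpha\|f\|^2$. Since $\|c\|_{\ell^2}\le\|f\|$, it follows that $\|a\|_{\ell^2}=O(\|f\|)$ and
$$\sum_{\mathbf m}\big||a_{\mathbf m}|^2-|c_{\mathbf m}|^2\big|\le\|a-c\|_{\ell^2}\big(\|a\|_{\ell^2}+\|c\|_{\ell^2}\big)=O\big(q^{-\alpha/2}\|f\|^2\big).\tag{A.4}$$

In (A.1), use (A.2) to replace the weights at distance greater than $t$ by $1/n$. All weights are now $0$, $1$ or $1/n$, so (A.4) lets us replace $a$ by $c$. The total error is $O(\varepsilon)$, which proves (1).

Each row of $A(\boldsymbol\pi)$ is uniform on the grid. By Parseval's identity and (A.4),
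$$\mathbb E\,\widehat c_{\mathbf 0}(f^2,A(\boldsymbol\pi))=\|a\|_{\ell^2}^2=\mathrm V(f)+c_{\mathbf 0}^2+O(\varepsilon).$$
Subtracting (1) at $\mathbf k=\mathbf 0$ gives (2). □

### A.4 Proof of Corollary 1

Let $E_{\mathfrak v}$ be the sum of $|c_{\mathbf m}|^2$ over the $\mathbf m\in Q$ with $\Delta(\mathbf m,\mathbf k)=\mathfrak v$. The term of $R_1$ indexed by $\mathfrak v$ is $E_{\mathfrak v}$.

In the two innermost sums of $R_2$, the vector $\mathbf k_{\mathfrak v'}+\mathbf h$ runs once over the points of $Q$ that agree with $\mathbf k$ outside $\mathfrak v'$. These sums therefore equal $\sum_{\mathfrak w\subseteq\mathfrak v'}E_{\mathfrak w}$, and the alternating sum over $\mathfrak v'$ leaves $E_{\mathfrak v}$.

Thus $R_1+R_2=\sum_{1\le|\mathfrak v|\le t}E_{\mathfrak v}$. By (A.3),
$$\sum_{|\Delta(\mathbf m,\mathbf k)|>t}|c_{\mathbf m}|^2=\mathrm V(f)+c_{\mathbf 0}^2-|c_{\mathbf k}|^2-R_1-R_2+O\big(q^{-\alpha}\|f\|^2\big).$$
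Substituting this in (1) gives (3). The last assertion follows from $n=\lambda q^t$. □
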